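# On limiting and modified subdifferentials associated with bornologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex symmetric bornology β on a Banach space generates a limiting subdifferential and a metric modification. Ioffe proved that the two coincide for the Fréchet bornology and suggested that this singles out the Fréchet subdifferential. We confirm this on every Banach space, and show that the limiting β-subdifferential determines the canonical one.

We then ask whether compactness can close the gap. Suppose that the β-subdifferential is not the Fréchet one and that β absorbs compact sets. Suppose also that either the subdifferential is trusted or the space contains no copy of ℓ¹. Then there is a Lipschitz arc whose limiting normal cone is the whole dual at every point, while its modified normal cone is a hyperplane at all but countably many points. Under the continuum hypothesis we construct a bornology on ℓ¹ showing that the last assumption cannot be omitted.

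**Keywords.** Bornology, limiting subdifferential, metric modification, normal cone, trustworthiness, weakly null sequence.

**Mathematics Subject Classification.** 49J52, 46A17, 46B20, 03E50.

## 1 Introduction

In [6], Ioffe attaches three objects to a bornology β: the canonical subdifferential $\partial_\beta$, its limiting version $\partial_{L\beta}$, and its metric modification $\partial_{M\beta}$. For trusted subdifferentials the last two agree on Lipschitz functions, and on separable spaces their common value does not even depend on β. For the Fréchet bornology they agree on all lower semicontinuous functions. After proving this [6, Theorem 9.4], Ioffe remarks that the property appears to characterize the Fréchet subdifferential $\partial_F$.

Part 1 shows that it does, with no restriction on the space or the bornology. Moreover, passing to the limit loses no information: $\partial_{L\beta}\subset\partial_{L\gamma}$ if and only if $\partial_\beta\subset\partial_\gamma$. The counterexample behind both statements is a union of half-lines, and it works because their directions have no cluster point.

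This leads to our main question, which does not seem to have been raised. *Can a subdifferential other than the Fréchet one satisfy $\partial_{L\beta}=\partial_{M\beta}$ on functions with compact sublevel sets?*

Compactness changes the problem. The equality $\partial_\beta=\partial_F$ fails exactly when some bounded *sequence* eventually leaves every β-bounded set. We show that the equality $\partial_{L\beta}=\partial_{M\beta}$ fails for compact data exactly when some bounded Lipschitz *curve* does so. Joining the terms of the sequence by segments need not give such a curve, since the bornology may contain their midpoints.

The central result is Theorem 5.3. It says that the curve exists nevertheless if β absorbs compact sets and the space contains no ℓ¹. In the presence of ℓ¹, trustworthiness supplies the curve. In both cases the answer to the question is negative, and a single arc displays the gap at all but countably many of its points (Theorem 6.1). On ℓ¹ itself, assuming the continuum hypothesis, the answer is positive (Theorem 7.1). Earlier work is discussed in §8.

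**Notation.** $X\neq\{0\}$ is a real Banach space with closed unit ball $B$. Functions take values in $(-\infty,\infty]$, and $d_C$ is the distance to $C$. We fix unit vectors $v\in X$, $v^*\in X^*$ with $\langle v^*,v\rangle=1$ and put $H=\ker v^*$.

# Part 1. Closed sets

## 2 Basic definitions

A *bornology* on $X$ is an upward directed family β of bounded convex symmetric sets covering $X$. A set or sequence is *β-bounded* if it lies in a multiple of a member of β. Finite sums of β-bounded sets are β-bounded, and so are bounded finite dimensional sets. On $X\times\mathbb R$ we use products of members of β with intervals.

By [6, Definition 7.1], $x^*\in\partial_\beta f(x)$ means that $f(x)$ is finite and
$$\liminf_k\Big(\frac{f(x+t_kh_k)-f(x)}{t_k}-\langle x^*,h_k\rangle\Big)\ge0\tag{2.1}$$
whenever $t_k\to+0$ and $(h_k)$ is β-bounded.

Let $f$ be lower semicontinuous, and consider all sequences $(x_k,f(x_k))\to(x,f(x))$. The set $\partial_{L\beta}f(x)$ consists of the weak\* limits of sequences $x_k^*\in\partial_\beta f(x_k)$. The set $\partial_{M\beta}f(x)$ consists of those $x^*$ for which a positive multiple of $(x^*,-1)$ is the weak\* limit of a sequence of elements of $\partial_\beta d_{\operatorname{epi}f}(x_k,f(x_k))$.

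Applied to indicator functions, these constructions give normal cones $N_\beta$, $N_{L\beta}$ and $N_{M\beta}$. The cone $N_{M\beta}(C,x)$ is generated by the weak\* limits of sequences $x_k^*\in\partial_\beta d_C(x_k)$ with $x_k\to x$ in $C$ [6, Proposition 8.4].

In every Banach space,
$$\partial_{LF}f(x)=\partial_{MF}f(x)\subset\partial_{M\beta}f(x)\subset\partial_{L\beta}f(x).\tag{2.2}$$
Indeed, (2.1) shows that $\partial_\beta d_C(x)\subset N_\beta(C,x)$ for $x\in C$. It also shows that $x^*\in\partial_\beta f(x)$ if and only if $(x^*,-1)$ is a β-normal to the epigraph at $(x,f(x))$. It remains to use $\partial_Fd_C(x)=B_{X^*}\cap N_F(C,x)$ [6, Proposition 9.2] and the boundedness of weak\* convergent sequences.

**Definition 2.1.** A bounded sequence *escapes* if none of its subsequences is β-bounded. A *ray* is a bounded Lipschitz map $P:[0,\infty)\to X$. It *escapes* if $(P(t_k))$ escapes whenever $t_k\to\infty$. The *polygon* through a bounded sequence is the ray that traverses the consecutive segments, each in unit time.

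Recall that $w$ is a *Clarke tangent* to $C$ at $x$ if $d_C(y+tw)/t\to0$ as $y\to x$ in $C$ and $t\to+0$.

**Lemma 2.2.** *Let $C$ be closed and $x\in C$.*

(a) *Suppose that for every sequence $y_k\to x$ in $C\setminus\{x\}$, the chords $(y_k-x)/\langle v^*,y_k-x\rangle$ are eventually defined and form an escaping sequence. Then $N_\beta(C,x)=X^*$.*

(b) *If $w$ is a Clarke tangent at $x$, then $\langle x^*,w\rangle\le0$ for all $x^*\in N_{M\beta}(C,x)$.*

*Proof.* (a) Let $y_k=x+t_kh_k\in C\setminus\{x\}$, with $t_k\to+0$ and $(h_k)$ β-bounded. Then $h_k$ is the chord multiplied by $\langle v^*,h_k\rangle$. Since the chords escape, these numbers tend to zero. Hence $h_k\to0$, and (2.1) holds for every $x^*$.

(b) If $x_k\to x$ in $C$ and $x_k^*\in\partial_\beta d_C(x_k)$, then $\langle x_k^*,w\rangle\le\liminf_{t\to+0}d_C(x_k+tw)/t\to0$. ∎

## 3 The limiting subdifferential determines the canonical one

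**Proposition 3.1.** *Let β, γ be bornologies on $X$, and suppose that some γ-bounded sequence escapes with respect to β. Then there is a closed set $C\ni0$ such that $N_{L\beta}(C,0)=X^*$, $v$ is a Clarke tangent to $C$ at $0$, and $v^*\notin N_{L\gamma}(C,0)$.*

*Proof.* After projecting along $v$ and scaling, we may assume that the sequence $(e_n)$ lies in $H\cap B$. In particular, $H$ is infinite dimensional.

Choose a bounded sequence $w_n\in H$ with mutual distances at least 3. Either it escapes, or $(w_n+e_n)$ escapes along a subsequence. After scaling, we thus have an escaping sequence $y_n\in H\cap B$ with mutual distances bounded away from zero.

We may also assume that *no β-bounded set meets infinitely many segments $[e_n,y_n]$.* To see this, suppose that a symmetric convex set $S$ contains $(1-\theta)e+\theta y$ and $(1-\theta')e-\theta'y$, where $\theta,\theta'\in[0,1]$. With $\Delta=\theta(1-\theta')+\theta'(1-\theta)$ we have
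$$\Delta e\in(\theta+\theta')S,\qquad \Delta y\in(2-\theta-\theta')S,\qquad 2\Delta\ge\min\{\theta+\theta',\,2-\theta-\theta'\}.$$
So $e\in2S$ or $y\in2S$, the case of a zero minimum being trivial. Consequently, if the italicized property fails along a subsequence, it holds along that subsequence with $-y_n$ in place of $y_n$. We discard the finitely many segments that contain zero.

For $m\ge1$ put
$$C_m=\{0\}\cup\big\{2^{-n}(v+e_n/m)+s(v+y_n/m):\ n\ge1,\ s\ge0\big\}.$$
This set is closed: in a convergent sequence of its points with $n\to\infty$, the separation of $(y_n)$ forces $s\to0$. Its nonzero points have the form $t(v+z/m)$ with $t\ge2^{-n}$ and $z\in[e_n,y_n]$. Hence $N_\beta(C_m,0)=X^*$ by Lemma 2.2(a). Moreover $C_m\cap\mathbb Rv=\{0\}$, and
$$d_{C_m}(x+tv)\le t/m\qquad(x\in C_m,\ t>0).\tag{3.1}$$
For $x\ne0$, follow the half-line through $x$. For $x=0$, use a half-line with $2^{-n}\le t$.

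Now set
$$a_m=-2^{-m}v,\qquad C=\mathbb R_+v\ \cup\ \bigcup_m(a_m+C_m).\tag{3.2}$$
The set $C$ is closed and coincides with $a_m+C_m$ near $a_m$. Therefore $N_{L\beta}(C,0)=X^*$. None of the closed sets $a_m+C_m$ contains zero, so their points can approach zero only as $m\to\infty$. By (3.1), $v$ is a Clarke tangent at zero.

Finally, every γ-normal $x^*$ to $C$ at a point of $a_m+C_m$ satisfies $\langle x^*,v\rangle\le\|x^*\|/m$. At $a_m$, test (2.1) with the γ-bounded directions $v+e_n/m$. Elsewhere, use the direction of a half-line. At points of $\mathbb R_+v$ we have $\langle x^*,v\rangle\le0$. Passing to the limit gives $\langle x^*,v\rangle\le0$ on $N_{L\gamma}(C,0)$. ∎

Inclusions between subdifferentials in the next theorem refer to all lower semicontinuous functions on $X$.

**Theorem 3.2.** *For any bornologies β, γ on a Banach space, the following are equivalent:*

(a) $\partial_\beta\subset\partial_\gamma$;

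(b) $\partial_{L\beta}\subset\partial_{L\gamma}$;

(c) *every γ-bounded sequence has a β-bounded subsequence.*

*Furthermore, $\partial_{L\beta}=\partial_{M\beta}$ if and only if $\partial_\beta=\partial_F$, and this happens if and only if no sequence escapes.*

*Proof.* The implications (c)⇒(a)⇒(b) follow from the definitions, and (b)⇒(c) follows from Proposition 3.1. Taking for γ the Fréchet bornology gives the last equivalence.

If no sequence escapes, the same is true on $X\times\mathbb R$, and (2.2) gives $\partial_{L\beta}=\partial_{M\beta}$. Otherwise, Proposition 3.1 and Lemma 2.2(b) give $v^*\in N_{L\beta}(C,0)\setminus N_{M\beta}(C,0)$. ∎

The calculus under the linear metric qualification condition [6, §11.2.1] breaks down as well.

**Corollary 3.3.** *If $\partial_\beta\neq\partial_F$, there are closed sets $Q_1,Q_2\subset X\times\mathbb R$ containing zero such that $d_{Q_1\cap Q_2}\le2(d_{Q_1}+d_{Q_2})$ for the sum norm, but*
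$$N_{L\beta}(Q_1\cap Q_2,0)\not\subset N_{L\beta}(Q_1,0)+N_{L\beta}(Q_2,0).$$

*Proof.* With $C$ as above, take $Q_1=\operatorname{epi}d_C$ and $Q_2=X\times(-\infty,0]$. Their intersection is $C\times\{0\}$. The distances to them are $(d_C(x)-\alpha)^+$ and $\alpha^+$, which gives the inequality.

For each $\eta>0$, Clarke tangency yields $d_C(x+tv)\le d_C(x)+\eta t$ for small $x$ and $t>0$ [4, §2.4]. Thus all $(x^*,\lambda)$ on the right-hand side satisfy $\langle x^*,v\rangle\le0$. The left-hand side contains $(v^*,0)$. ∎

# Part 2. Compact sets

## 4 Rays and inf-compact functions

Call $f$ *inf-compact* if its sublevel sets meet every closed ball in compact sets. Such functions suffice to distinguish $\partial_\beta$ from $\partial_F$: if $e_n\in H$ escapes, apply Lemma 2.2(a) to $\{0\}\cup\{2^{-n}(v+e_n)\}$. For the limiting constructions the criterion is different.

**Theorem 4.1.** *For any bornology β on a Banach space, the following are equivalent:*

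(a) $\partial_{L\beta}f=\partial_{M\beta}f=\partial_{LF}f$ *for every inf-compact $f$;*

(b) $N_{L\beta}(C,\cdot)=N_{M\beta}(C,\cdot)$ *for every compact $C$;*

(c) *no ray escapes.*

*Proof.* (a)⇒(b) is clear.

(b)⇒(c). Let $P$ escape. After projecting, scaling and deleting an initial interval, we may assume that $P$ is 1-Lipschitz with values in $(H\cap B)\setminus\{0\}$. Repeat (3.2), with $[0,v]$ in place of $\mathbb R_+v$ and with
$$C_m=\{0\}\cup\{t(v+P(-\log t)/m):\ 0<t\le1\}.$$
The resulting set $C$ is compact, and Lemma 2.2(a) gives $N_\beta(C,a_m)=X^*$. Since $t\mapsto tP(-\log t)$ is 2-Lipschitz, $v$ is a Clarke tangent at zero. So (b) fails.

(c)⇒(a). Let $x^*\in\partial_\beta f(x)$, and put $g(u)=f(x+u)-f(x)-\langle x^*,u\rangle$. Fix $\varepsilon>0$. We claim that some $u\in\varepsilon B$ with $g(u)\le0$ is a local minimizer of $g+\varepsilon\|\cdot-u\|$.

Suppose not. Given $n$, put $r=\varepsilon/n$ and $u_0=0$. For $i<n$, let $u_{i+1}$ minimize $g+\varepsilon\|\cdot-u_i\|$ on $u_i+rB$. By the triangle inequality, an interior minimizer would have the claimed property. Hence
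$$\|u_{i+1}-u_i\|=r,\qquad g(u_{i+1})\le g(u_i)-\varepsilon r.$$
All these points lie in the compact set $\{g\le0\}\cap\varepsilon B$. Interpolate linearly and let $n\to\infty$. The Arzelà–Ascoli theorem gives a 1-Lipschitz curve $c$ on $[0,\varepsilon]$ with $c(0)=0$ and $g(c(t))\le-\varepsilon t$. Since $0\in\partial_\beta g(0)$, the ray $P(s)=c(t)/t$, $t=\varepsilon e^{-s}$, escapes. This contradiction proves the claim.

Take such a $u$, and choose $r\in(0,\varepsilon)$ with $g\ge g(u)-\varepsilon r$ on $u+rB$. The set $K=\{y:\|y-u\|=r,\ g(y)\le g(u)\}$ is compact. So there are unit functionals $x_1^*,\dots,x_l^*$ with $\max_i|\langle x_i^*,y-u\rangle|\ge r/2$ on $K$. For an even $p$ with $l^{1/p}\le2$, the function
$$\psi(y)=3\varepsilon\Big((r/10)^p+\sum_i\langle x_i^*,y-u\rangle^p\Big)^{1/p}$$
is $C^1$, $6\varepsilon$-Lipschitz and minimal at $u$.

On the sphere $\|y-u\|=r$ we have $g+\psi>g(u)+\psi(u)$. Thus $g+\psi$ attains its minimum over $u+rB$ at an interior point $u'$, where
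$$\|u'\|\le2\varepsilon,\qquad g(u')\le0,\qquad x^*-\psi'(u')\in\partial_Ff(x+u').$$
As $\varepsilon\to0$, lower semicontinuity gives $g(u')\to0$. Hence $(x,f(x),x^*)$ is a norm limit of triples formed with Fréchet subgradients. It follows that $\partial_{L\beta}f\subset\partial_{LF}f$, and (2.2) completes the proof. ∎

## 5 From sequences to rays

If no polygon escapes, the bornology must contain certain averages and certain diagonal sequences. The next two lemmas make this precise.

**Lemma 5.1** (Averages). *Suppose that no polygon escapes. Let $(e_n)$ be bounded, $N\subset\mathbb N$ infinite and $m\ge1$. Then there is an infinite $N'\subset N$ with the following property. For each $a\in N'$ there are numbers $c_i(a)\in[0,1]$ and distinct indices $b_1(a),\dots,b_m(a)\in N$, tending to infinity with $a$, such that*
$$\Big\{e_a+\frac1m\sum_{i=1}^m c_i(a)e_{b_i(a)}:\ a\in N'\Big\}$$
*is β-bounded.*

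*Proof.* Some β-bounded set meets infinitely many edges of the polygon through $(e_n)_{n\in N}$. Select infinitely many of these edges with pairwise disjoint pairs of indices. Divide the point found on each edge by its larger barycentric coefficient. We obtain a β-bounded family $e_a+c_1(a)e_{b_1(a)}$, $a\in N_1$, where $b_1$ is injective and takes values in $N\setminus N_1$.

Repeat the argument inside $N_1$, and continue for $m$ steps. The indices $b_i(a)$ lie in disjoint sets. Averaging over $i$ proves the lemma with $N'=N_m$. ∎

**Lemma 5.2** (Diagonals). *Suppose that no polygon escapes but some sequence $e_n\in B$ does. Let $(w_n^m)_{1\le m\le n}$ be a bounded array in which every row $(w_n^m)_{n\ge m}$ is β-bounded, and let $\varepsilon>0$. Then there are $n_k\uparrow\infty$, $m_k\to\infty$ with $m_k<n_k$, and points of the segments $[w_{n_k}^{m_k},w_{n_k}^{m_k+1}]$ that all lie in $S+\varepsilon B$ for one β-bounded set $S$.*

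*Proof.* Put $w_n^0=0$. Consider the polygon whose $n$-th portion has the vertices
$$\varepsilon e_n+w_n^0,\ \dots,\ \varepsilon e_n+w_n^n,\quad\varepsilon e_{n+1}+w_n^n,\ \dots,\ \varepsilon e_{n+1}+w_n^0.$$
A point of this portion has the form $\varepsilon z+w$, with $z\in[e_n,e_{n+1}]$ and $w\in[w_n^m,w_n^{m+1}]$. Unless $m=n-1$, the point $z$ is an endpoint.

Some sequence of such points, with $n_k\uparrow\infty$, is β-bounded. If $(m_k)$ had a bounded subsequence, subtracting the vectors $w$ would give a β-bounded subsequence of $(e_n)$. So $m_k\to\infty$. ∎

**Theorem 5.3.** *Suppose that $X$ contains no isomorphic copy of ℓ¹ and that compact sets are β-bounded. If some sequence escapes, then some polygon escapes.*

*Proof.* Assume that $e_n\in B$ escapes and that no polygon does. Write $x_a\approx_\varepsilon y_a$ if all the differences $x_a-y_a$ lie in $S+\varepsilon B$ for one β-bounded $S$.

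*Step 1: reduction to a weakly null sequence.* By Rosenthal's theorem [8], every bounded sequence in $X$ has a weakly Cauchy subsequence. So assume that $(e_n)$ is weakly Cauchy. Apply Lemma 5.1 with $m=1$, writing $c=c_1(a)$ and $b=b_1(a)$. The vectors
$$e_a-\frac{e_a+ce_b}{1+c}=\frac{c}{1+c}(e_a-e_b)$$
form a weakly null escaping sequence in $B$. We replace $(e_n)$ by this sequence.

*Step 2: an induction over weak\* compact sets.* A *block* is a finite combination $r=\sum\lambda_ne_n$ with $\sum|\lambda_n|\le1$. Its support is the set of indices used.

Fix $\delta>0$. Call a weak\* compact set $K\subset B_{X^*}$ *small* if the following holds. For every infinite $N$ and every $\varepsilon>0$ there are an infinite $N'\subset N$ and blocks $r_a$, $a\in N'$, whose supports eventually leave every finite set, such that
$$e_a\approx_\varepsilon r_a,\qquad|\langle x^*,r_a\rangle|\le\delta+\varepsilon\quad(x^*\in K).\tag{5.1}$$
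The empty set is small, with $r_a=e_a$.

*Claim.* Fix $K$ and an integer $q\ge0$. If all the sets
$$K_m=\Big\{x^*\in K:\ \max_{q<n\le q+m}|\langle x^*,e_n\rangle|\ge\delta\Big\},\qquad m\ge1,$$
are small, then $K$ is small.

Given $N$ and $\varepsilon$, choose infinite sets $N\supset N_1\supset N_2\supset\cdots$ and blocks $r_a^m$, $a\in N_m$, satisfying (5.1) for $K_m$. Choose an increasing sequence $a_n\in N_n$ such that the supports of $r_{a_n}^1,\dots,r_{a_n}^n$ lie beyond $q+n$. The array $e_{a_n}-r_{a_n}^m$ is within $\varepsilon$ of a bounded array with β-bounded rows. Apply Lemma 5.2 to the latter.

Convex combinations of blocks are blocks, and the sets $K_m$ increase. We therefore obtain an infinite $N''\subset N$, integers $m(a)\to\infty$ and blocks $r_a$, $a\in N''$, with
$$e_a\approx_{2\varepsilon}r_a,\qquad|\langle x^*,r_a\rangle|\le\delta+\varepsilon\quad(x^*\in K_{m(a)}).$$
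Their supports lie beyond $q$ and eventually leave every finite set. Thin out $N''$ so that the support of $r_a$ lies in $(q,q+m(a')]$ whenever $a<a'$.

Let $x^*\in K$. If $|\langle x^*,r_a\rangle|>\delta$, then $x^*\in K_{m(a')}$ for all $a'>a$ in $N''$. Hence $|\langle x^*,r_a\rangle|>\delta+\varepsilon$ for at most one $a\in N''$.

Now apply Lemma 5.1 inside $N''$ with $m\ge1/\varepsilon$, and put
$$\tilde r_a=-\frac1m\sum_{i=1}^mc_i(a)\,r_{b_i(a)}.$$
These are blocks whose supports eventually leave every finite set, and $e_a\approx_{2\varepsilon}\tilde r_a$. Since the $b_i(a)$ are distinct, $|\langle x^*,\tilde r_a\rangle|\le\delta+2\varepsilon$ on $K$. This proves the claim.

It follows that $B_{X^*}$ is small. Otherwise, repeated use of the claim would give integers $0=q_0<q_1<\cdots$ and a decreasing sequence of weak\* compact sets, none of them small and hence none empty. Every member of the $j$-th set satisfies $|\langle x^*,e_n\rangle|\ge\delta$ for some $n\in(q_{j-1},q_j]$. A common point of these sets contradicts weak nullity.

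*Step 3: an escaping polygon.* Since $\delta$ was arbitrary, Step 2 shows that for every $\eta>0$, each subsequence of $(e_n)$ has a further subsequence with $e_a\approx_\eta0$. Diagonalizing and relabelling, we find vectors $s_n^m$, $1\le m\le n$, such that
$$\|e_n-s_n^m\|\le1/m,\qquad(s_n^m)_{n\ge m}\ \text{is β-bounded for each }m.$$
Put $s_n^0=0$ and
$$p_n^m=e_n-s_n^m+s_{n+1}^m\qquad(0\le m\le n).$$
Consider the polygon whose $n$-th portion passes through $e_n=p_n^0,p_n^1,\dots,p_n^n,e_{n+1}$. For fixed $m$, the differences $p_n^m-e_n$ are β-bounded. On the other hand, $\|p_n^m-e_{n+1}\|\le2/m$ for $m\ge1$.

Take points $x_k$ on the edges starting at $p_{n_k}^{m_k}$, where $n_k\to\infty$. Along a subsequence, either $(m_k)$ is bounded or $m_k\to\infty$. In the first case $x_k-e_{n_k}$ is β-bounded. In the second, $x_k-e_{n_k+1}$ tends to zero, so it is β-bounded by hypothesis. In neither case can $(x_k)$ be β-bounded. Thus the polygon escapes, a contradiction. ∎

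For spaces containing ℓ¹ we use trustworthiness in the sense of [6, Definition 2.12]. We need only one consequence of it: every proper lower semicontinuous function is subdifferentiable somewhere [6, Theorem 2.15].

**Proposition 5.4.** *If $X$ contains ℓ¹ and $\partial_\beta$ is trusted on $X$, then some polygon escapes.*

*Proof.* Let $(y_n)$ be equivalent to the unit vector basis of ℓ¹. Put $f(\sum\xi_ny_n)=-\sum|\xi_n|$, and $f=\infty$ outside the closed span. Choose $x=\sum\xi_ny_n$ with $\partial_\beta f(x)\ne\emptyset$.

Suppose that $h_k\in[y_{n_k},y_{n_k+1}]$ is β-bounded, where $n_k\to\infty$. Choose $t_k\to+0$ with $|\xi_{n_k}|+|\xi_{n_k+1}|=o(t_k)$. Then $f(x\pm t_kh_k)-f(x)=-t_k+o(t_k)$. Adding the inequalities (2.1) for $h_k$ and $-h_k$ gives a contradiction. So the polygon through $(y_n)$ escapes. ∎

## 6 An arc with a gap at all but countably many points

**Theorem 6.1.** *Let $\partial_\beta\ne\partial_F$ on $X$. Assume one of the following:*

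(i) *all members of β are relatively compact;*

(ii) *all compact sets are β-bounded, and either $\partial_\beta$ is trusted on $X$ or $X$ contains no ℓ¹.*

*Then there is a bi-Lipschitz map $c:[0,1]\to X$, strictly differentiable at every irrational point, whose image $C$ satisfies*
$$N_{L\beta}(C,c(t))=X^*\ \text{ for all }t,\qquad N_{M\beta}(C,c(t))=\{c'(t)\}^\perp\ne X^*\ \text{ for irrational }t.$$

*Proof.* By Theorem 3.2 some sequence escapes, so $X$ is infinite dimensional. There is a polygon $P$ such that
$$(P(t_k)+z_k)\ \text{escapes whenever } t_k\to\infty\text{ and }\{z_k\}\text{ is relatively compact}.\tag{6.1}$$
In case (i), take the polygon through a normalized basic sequence; it has no norm cluster points at infinity. In case (ii), use Theorem 5.3 or Proposition 5.4.

Property (6.1) survives projection along $v$, scaling and reparametrization. We may therefore assume that $P$ is $C^1$, takes values in $H$, and satisfies $\|P\|,\|P'\|\le1$.

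Enumerate the rationals of $[0,1]$ as $(\tau_m)$. Put $g_m(\tau_m)=0$ and
$$g_m(t)=(t-\tau_m)P(-\log|t-\tau_m|),\qquad c(t)=tv+\sum_m2^{-m}g_m(t).$$
Each $g_m$ is 2-Lipschitz, and is $C^1$ away from $\tau_m$. Since $\langle v^*,c(t)\rangle=t$, the map $c$ is bi-Lipschitz. The Lipschitz constants of the tails of the series tend to zero. Hence $c$ is strictly differentiable at irrational points, and $c-2^{-m}g_m$ is differentiable at $\tau_m$.

The chords of $C$ at $c(\tau_m)$ are thus equal to $2^{-m}P(-\log|t-\tau_m|)$ plus a term that converges as $t\to\tau_m$. By (6.1) and Lemma 2.2(a), $N_\beta(C,c(\tau_m))=X^*$. These points are dense in $C$, which gives the first equality.

At an irrational $t$, both $c'(t)$ and $-c'(t)$ are Clarke tangents, and $N_F(C,c(t))=\{c'(t)\}^\perp$. Lemma 2.2(b) and (2.2) give the second equality. ∎

## 7 An example in ℓ¹

**Theorem 7.1.** *Assume the continuum hypothesis. There is a bornology β on ℓ¹, consisting of closed sets, such that all compact sets are β-bounded, the unit vectors $e_n$ escape, and no ray escapes. Consequently $\partial_\beta\ne\partial_F$, but $\partial_{L\beta}f=\partial_{M\beta}f$ for every inf-compact $f$.*

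The construction adds to the bornology a sequence of points from each ray. These points must be chosen where no single block of coordinates dominates the part that moves to infinity. We first show that such a choice is possible.

### 7.1 Ties

Let $a:[0,\infty)\to\ell^1$ be bounded and continuous, with nonnegative coordinates. Let $M_p(t)$ and $N_p(t)$ be the largest and second largest of the numbers $a_j(t)$, $j\ge p$, counted with multiplicity. The map
$$z(t)=(a_p(t),M_p(t),N_p(t))_{p\ge1}$$
is continuous into a compact metrizable cube. Let $Z$ be its cluster set as $t\to\infty$. We use the same letters for the coordinates of $z\in Z$, and put
$$A(z)=\inf_pM_p(z),\qquad D(z)=\inf_pN_p(z).$$
These functions are upper semicontinuous. Also $a(z)\in\ell^1$, and
$$M_p(z)=\max\Big\{A(z),\ \sup_{j\ge p}a_j(z)\Big\}.\tag{7.1}$$
If $t_k\to\infty$ and $z(t_k)\to z$, then $A(z)$ is the largest possible limit of $a_{j_k}(t_k)$ with $j_k\to\infty$. Likewise, $D(z)$ is the largest possible limit of the smaller of two distinct such coordinates.

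**Lemma 7.2.** *$A(z)=D(z)$ for some $z\in Z$.*

*Proof.* Suppose that $A>D$ on $Z$. All sequences of times and intervals below tend to infinity.

Say that $j_k\to\infty$ *leads at* $(t_k)$ if $a_{j_k}(t_k)\to A(z)$ along every subsequence on which $z(t_k)\to z$. Every sequence of times has a subsequence with a leader. A leading coordinate is eventually strictly larger than any other coordinate whose index tends to infinity.

*Step 1.* If $j_k$ leads at $s_k$, and $a_{j_k}\ge\sigma>0$ between $s_k$ and $t_k$, then $j_k$ leads at $t_k$.

Otherwise, along a subsequence, a different index $i_k$ leads at $t_k$. Move from $t_k$ towards $s_k$ until $a_{i_k}=a_{j_k}$ for the first time. On the interval traversed, $a_{i_k}\ge a_{j_k}\ge\sigma$. The index $i_k$ leads at one end of this interval and not at the other, so the argument can be repeated. Each new index differs from all earlier ones, since somewhere its coordinate exceeds all of theirs. We obtain arbitrarily many coordinates that are simultaneously at least $\sigma$, contrary to boundedness in ℓ¹.

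*Step 2.* Let $L\subset Z$ be nonempty and closed. A *fall in $L$* consists of intervals $J_k$ with endpoints $s_k,t_k$, in either order, and indices $j_k$ such that
$$\sup_{t\in J_k}d(z(t),L)\to0,\qquad j_k\text{ leads at }s_k,\qquad a_{j_k}(t_k)\to0.$$
The fall is *high* if $a_{j_k}(s_k)\to\max_LA$. Given the first condition and $j_k\to\infty$, this convergence already implies that $j_k$ leads at $s_k$.

The set $Z$ has a high fall: choose $s_k,j_k$ to realize $\max_ZA$, and let $t_k\to\infty$ slowly enough. If closed sets $L_i$ decrease to $L$, then $\max_{L_i}A\to\max_LA$. So, by diagonalization, $L$ has a high fall whenever all the $L_i$ do. Zorn's lemma and second countability give a minimal closed set $L$ with a high fall.

*Step 3.* Consider any fall in $L$ with $z(s_k)\to z_0$. For small $\sigma>0$, let $J_k^\sigma$ be the part of $J_k$ from $s_k$ to the first time at which $a_{j_k}=\sigma$. Let $\Gamma$ be the union, over $\sigma$, of the cluster sets of $z(J_k^\sigma)$ as $k\to\infty$. We claim that $\overline\Gamma=L$.

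By minimality, it suffices to find a high fall in $\overline\Gamma$. Let $\theta=\max_{\overline\Gamma}A$. Since $M_i$ is continuous and $M_i\ge A$, there are $z_i\in\Gamma$ with $M_i(z_i)>\theta-1/i$. Choose $\sigma_i\le1/i$ such that $z_i$ is a cluster point of $z(J_k^{\sigma_i})$. By (7.1), there are two cases.

- If $A(z_i)>\theta-1/i$, then by Step 1, for arbitrarily large $k$, the coordinate $j_k$ passes on $J_k^{\sigma_i}$ from above $\theta-1/i$ to $\sigma_i$.
- Otherwise $a_j(z_i)>\theta-1/i$ for a fixed $j\ge i$. For arbitrarily large $k$, this coordinate passes on $J_k^{\sigma_i}$ from above $\theta-1/i$ to $a_j(s_k)\le a_j(z_0)+1/i$.

Since $a(z_0)\in\ell^1$, choosing $k=k(i)$ large enough gives a high fall in $\overline\Gamma$.

*Step 4.* By Baire's theorem, $A|_L$ has a point of continuity. Hence there are an open set $O$ meeting $L$ and a number $\lambda$ with $D<\lambda<A$ on $L\cap\overline O$.

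Take a fall in $L$ with $z(s_k)$ convergent. By Steps 1 and 3, the closed sets
$$T_k=\{t\in J_k:\ z(t)\in\overline O,\ a_{j_k}(t)\ge\lambda\}$$
are nonempty along a subsequence. They do not contain $t_k$ for large $k$. Let $s_k'$ be the point of $T_k$ nearest to $t_k$, and assume that $z(s_k')$ converges. Since $D<\lambda$ at the limit, $j_k$ leads at $s_k'$. So the intervals from $s_k'$ to $t_k$ form another fall.

By Steps 3 and 1 again, for some large $k$ there is a time $u$ in this interval with $z(u)\in O$ and $a_{j_k}(u)>\lambda$. Then $T_k$ contains points nearer to $t_k$ than $u$, which contradicts the choice of $s_k'$. ∎

### 7.2 The construction

A *system* is a partition of $\mathbb N$ into finite intervals $I_1<I_2<\cdots$, together with functionals $\varphi_n\in\ell^\infty$ such that
$$\|\varphi_n\|=\langle\varphi_n,e_n\rangle=1$$
and $\varphi_n$ is supported in the interval containing $n$. The system *kills* a set if $\varphi_n\to0$ uniformly on that set. Every system kills every compact set.

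**Lemma 7.3.** *Given a system and a ray $P$, there is a system with a coarser partition that kills every set killed by the first one, and also kills $\{P(t_k)\}$ for some $t_k\to\infty$.*

*Proof.* Apply Lemma 7.2 to $a_j(t)=\max_{n\in I_j}|\langle\varphi_n,P(t)\rangle|$. Choose $t_k\to\infty$ with $z(t_k)\to z$ and $A(z)=D(z)$. We may assume that $P(t_k)$ converges coordinatewise to some $w\in\ell^1$.After passing to a subsequence, there is a partition $Q_1<Q_2<\cdots$, each $Q_k$ a union of at least two of the old intervals, such that
$$P(t_k)=w+y_k+r_k,\qquad\operatorname{supp}y_k\subset Q_k,\qquad\|r_k\|\to0.$$
Then $|\langle\varphi_n,y_k\rangle|\le A(z)+o(1)$ uniformly in $n\in Q_k$. A value of at least $D(z)-o(1)$ is attained in two different old intervals inside $Q_k$.

For each $n\in Q_k$ we can therefore choose $m(n)\in Q_k$, in an old interval not containing $n$, and $c_n\in[-1,1]$ such that
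$$\psi_n=\varphi_n-c_n\varphi_{m(n)}\quad\text{satisfies}\quad\max_{n\in Q_k}|\langle\psi_n,y_k\rangle|\to0.$$
The two functionals in this difference have disjoint supports. So the $\psi_n$, together with $(Q_k)$, form a system. It kills $\{y_k\}$ and the relatively compact set $\{w+r_k\}$. Since $m(n)\to\infty$, it also kills every set killed before. ∎

*Proof of Theorem 7.1.* Enumerate all rays as $P_\xi$, $\xi<\omega_1$. We construct systems $(\varphi_n^\alpha)$, $\alpha<\omega_1$, and sets $S_\xi=\{P_\xi(t_k)\}$ with $t_k\to\infty$, subject to two requirements. System $\alpha$ must kill every $S_\xi$ with $\xi<\alpha$. All but finitely many of its cut points must be cut points of any given earlier system.

Start with the coordinate functionals, and use Lemma 7.3 at successor steps. At a limit ordinal $\alpha$, enumerate the earlier sets as $S^1,S^2,\dots$. Choose $\alpha_i\uparrow\alpha$ so that system $\alpha_i$ kills $S^1\cup\dots\cup S^i$. Then choose $p_1<p_2<\cdots$, with $p_i$ a cut point of system $\alpha_i$, so large that beyond $p_i$:

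- the partition of system $\alpha_i$ is coarser than those of systems $\alpha_1,\dots,\alpha_{i-1}$;
- $|\varphi_n^{\alpha_i}|\le1/i$ on $S^1\cup\dots\cup S^i$.

Use system $\alpha_i$ between $p_i$ and $p_{i+1}$, and system $\alpha_1$ before $p_1$. This defines system $\alpha$.

Let β consist of the closed symmetric convex hulls of finite unions of compact sets and sets $S_\xi$. No ray escapes. Every β-bounded set is killed by some system, and so contains only finitely many $e_n$. The last assertions follow from Theorems 3.2 and 4.1. ∎

## 8 Comments

**1.** Treiman found that limits of Dini–Hadamard subgradients of a non-Lipschitz function can be too large; see the account in [6, §5]. The use of sets with small contingent cones near a point follows that idea. For Lipschitz functions, bornological derivatives were compared by Borwein, Fabian and Vanderwerff [2], and their limits by Borwein and Fitzpatrick [3]. What is new here is the treatment of arbitrary bornologies and of compact data.

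The descent curve in Theorem 4.1 is obtained by the standard discrete scheme; compare [5]. The induction in Step 2 of Theorem 5.3 is modelled on Pták's lemma [7] and on repeated averages [1]. Its additional ingredient is Lemma 5.2, which permits diagonalization although β need not be stable under any countable operation.

**2.** We have worked with bornologies on a single space. Ioffe also considers bornologies on the category of Banach spaces, for which every surjective operator maps $\beta(X)$ onto a basis of $\beta(Y)$. *For such a bornology, either all members on all spaces are relatively compact, or $\partial_\beta=\partial_F$ on every space.*

Indeed, a member that is not relatively compact lifts to a member $S$ of the same kind in some $\ell^1(\Gamma)$. By the gliding hump argument, $S$ contains an ℓ¹-basic sequence with complemented span. So any bounded sequence in any Banach space $Y$ lies in $T(S)$ for some operator $T$. Now lift $S$ to $\ell^1(\Gamma)\times Y$, and apply the surjections $(u,y)\mapsto Tu+y$ and $(u,y)\mapsto y$. This shows that $T(S)$ is β-bounded.

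Thus case (i) of Theorem 6.1 covers all categorical bornologies with $\partial_\beta\ne\partial_F$. The weakly compact bornology is not categorical, which is one reason to allow bornologies on a single space.

**3.** Theorems 3.2 and 4.1 hold for all bornologies, but we have not settled the compact case for those incomparable with the compact bornology. Nor do we know whether Theorem 7.1 can be proved without the continuum hypothesis.
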